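# Market Equilibrium in Exchange Economies with One Inelastic Trader or One Inelastic Good

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exchange economies whose utility functions are CES or, more generally, sums of powers. The exponents of a single trader, or of a single good, may be as low as a fixed $\rho_0<-1$, while all other exponents are at least $\rho$. We show that there is a sharp threshold at $\rho=-A(1-\rho_0)$, where $A(p)$ is the symmetry coefficient of the Bregman distance of $|x|^p$. At or above the threshold, every strongly connected economy has a unique equilibrium. Strictly above it, an $\varepsilon$-equilibrium can be computed in time polynomial in the input length, the largest elasticity, and $\log(1/\varepsilon)$. Below it, the set of equilibria can have exponentially many components, and approximation to inverse polynomial accuracy is PPAD-hard. In particular, the problem is hard for CES economies in which every trader but one has exponent $-1$.

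## 1 Introduction

In an exchange economy, traders sell the goods they own and use the proceeds to buy the goods they like. Prices at which all markets clear exist under mild conditions [1]. Whether these prices are unique, and whether they can be found efficiently, depends on how readily the traders substitute one good for another. The usual guarantees ask for enough substitution from every trader and for every good. This paper asks how much of a guarantee survives a single exception.

**CES and additively separable utility functions.** We consider utility functions
$$U_i(x)=\sum_j \alpha_{ij}\,x_j^{\rho_{ij}}/\rho_{ij},\qquad \alpha_{ij}\ge0,\quad\rho_{ij}<1,$$
where $x^0/0$ stands for $\log x$. The *elasticity* belonging to the exponent $\rho_{ij}$ is $\sigma_{ij}=1/(1-\rho_{ij})$. A trader whose exponents are all equal has CES preferences.

Codenotti and Varadarajan [7] gave convex formulations of equilibrium for two families: CES economies with all exponents in $[-1,0)$, and economies with all $\rho_{ij}$ in $(0,1)$. They identified $-1$ as the boundary for CES economies by appealing to an example of Gjerstad [10] with disconnected equilibria.

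That example needs two traders with exponents below $-1$. More generally, two such exponents permit multiple equilibria whenever they belong to different traders and to different goods (Section 3.2). This obstruction disappears exactly when the exponents below $-1$ lie in one row or one column of the matrix $(\rho_{ij})$. Both cases are natural. The first describes one participant with rigid needs. The second describes one good, such as energy, for which everybody's demand may be inelastic. How elastic must the rest of the economy be to absorb the exception?

**Our Results.** Fix $\rho_0<-1\le\rho<0$. Let $\mathcal T(\rho_0,\rho)$ be the class of economies in which the exponents of one trader are at least $\rho_0$ and all other exponents are at least $\rho$. Define $\mathcal G(\rho_0,\rho)$ in the same way, with one good in place of one trader. For $p>1$ let
$$D(x,z)=|x|^p-|z|^p-p\,\mathrm{sgn}(z)|z|^{p-1}(x-z),\qquad A(p)=\inf_{x\ne z}\frac{D(x,z)}{D(z,x)},$$
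and put $\rho^*=-A(1-\rho_0)$. For each of the two classes we prove the following.

1. If $\rho\ge\rho^*$, every strongly connected economy has exactly one equilibrium up to scaling (Theorem 1).
2. If $\rho>\rho^*$, an $\varepsilon$-equilibrium can be computed in time polynomial in the input length, the largest elasticity, and $\log(1/\varepsilon)$ (Theorem 2).
3. If $\rho<\rho^*$, the equilibria can form exponentially many components (Theorem 3). For rational $\rho_0$ and $\rho$, finding an $\varepsilon$-equilibrium with inverse polynomial $\varepsilon$ is PPAD-hard (Theorem 4).

When $\rho=-1$, the hard instances in $\mathcal T$ are CES economies in which one trader has exponent $\rho_0$ and all others have exponent $-1$. Thus one trader, however slightly outside the range of [7], makes the problem intractable.

The two-trader obstruction suggests the threshold $1/\rho_0$. The true threshold is always strictly larger. For $\rho_0=-2$ it is about $-0.435$, and for $\rho_0=-3$ it is $\sqrt3-2\approx-0.268$.

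**The Model.** There are $m$ traders and $n$ goods. Trader $i$ has a nonzero endowment $w_i\in\mathbf R^n_+$, and she *wants* good $j$ if $\alpha_{ij}>0$. Every trader wants some good, and every good has positive supply. At positive prices $\pi$, her demand maximizes $U_i(x)$ subject to $\pi\cdot x\le\pi\cdot w_i$.

An *equilibrium* is a positive price vector at which demand equals supply. As in [5], an *$\varepsilon$-equilibrium* is one at which the demand for each good is at most $1+\varepsilon$ times its supply. Draw an arc from each trader to the goods she wants, and from each good to its owners. The economy is *strongly connected* if this graph is.

**Related Results.** The CES results of [7] were developed further in [6]. Chen, Paparas and Yannakakis [5] proved PPAD-completeness for CES economies in which all traders share a fixed rational exponent below $-1$. Their reduction uses a growing number of such traders, and Theorem 4 brings this number down to one.

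Toda and Walsh [15] survey uniqueness. The classical conditions are that all exponents be nonnegative, or that endowments be proportional and curvature bounded. More recent conditions restrict the number of goods [11], the endowments [16], or the dispersion of tastes and endowments [3]. Apart from connectivity, Theorem 1 restricts only the exponents.

The constant $A(p)$ comes from first-order optimization, where symmetry coefficients were introduced by Bauschke, Bolte and Teboulle [2]. Nilsson and Giselsson [14] show that $A(p)\sim1/(2p)$ as $p\to\infty$.

Several of our tools are borrowed. The variables of Section 2, and the idea of letting traders overspend while goods remain unsold, come from [7]. The algorithm follows a central path, as interior point methods for markets do [17]. Lemma 3 adapts a cycle argument used for nonreversible random walks [13]. Lemma 5 uses the connection between sign reversal and principal minors [9]. Gadgets that confine prices appear in [4, 5].

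**Organization of this paper.** Section 2 derives the threshold, the uniqueness theorem, and the algorithm. Section 3 treats exponents below the threshold. Section 4 lists some remaining questions. The longer proofs are in the Appendix.

## 2 Exchange Economies with a Unique Equilibrium

Throughout we write
$$k=-\rho_0>1,\qquad s=\frac1{k+1},\qquad \sigma=\frac1{1-\rho},\qquad h=\frac1{1+A(k+1)}.$$
The condition $\rho\ge\rho^*$ then reads $\sigma\ge h$.

By the first-order conditions, the demand of trader $i$ is
$$x_{ij}=c_{ij}(\beta_i/\pi_j)^{\sigma_{ij}},\qquad c_{ij}=\alpha_{ij}^{\sigma_{ij}},\tag{1}$$
where $\beta_i>0$ is the unique value at which she spends exactly her income.

In a strongly connected economy, demand is unbounded as prices approach a nonzero vector with some zero coordinates. Indeed, some trader then owns a good with positive limit price and wants a good with zero limit price. If her $\beta_i$ stays away from zero, her demand for the latter good diverges. If it tends to zero, then in the limit her whole income goes to goods whose prices vanish. Hence the standard existence and index theorems apply [12, Propositions 17.C.1 and 17.D.2].

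A *network* is a directed multigraph with a root $0$, in which every arc $a$ has a weight $c_a>0$ and an elasticity $\sigma_a>0$. Vectors indexed by the nodes always vanish at the root. For an arc $a:u\to u'$ put
$$\Delta_a y=y_u-y_{u'},\qquad b_a(y)=\sigma_a y_u+(1-\sigma_a)y_{u'},\qquad f_a(y)=c_ae^{b_a(y)}.$$
For $u\neq0$, let $F_u(y)$ be the outflow minus the inflow of $f(y)$ at $u$. A *zero* of the network is a solution of $F(y)=0$, that is, a vector for which $f(y)$ is a circulation. The Jacobian of $F$ is a linear function $J(f)$ of the flows, given by
$$\lambda\cdot J(f)v=\sum_a f_a\,\Delta_a\lambda\; b_a(v).\tag{2}$$

A network has *type T* if the arcs leaving the root have elasticity at least $s$ and all other arcs have elasticity at least $\sigma$. It has *type G* if the same holds with "entering" in place of "leaving".

The graph of an economy is a network. The arc from trader $i$ to good $j$ has weight $c_{ij}$ and elasticity $\sigma_{ij}$. The arc from $j$ to $i$ has weight $w_{ij}$ and elasticity $1$. With $y_i=\log\beta_i$ and $y_j=\log\pi_j$, their flows are $\pi_jx_{ij}$ and $\pi_jw_{ij}$. We take the exceptional trader or good as the root, and the condition $y_0=0$ fixes the scale of prices. Equilibria then correspond to zeros, and the classes $\mathcal T$ and $\mathcal G$ give networks of types T and G.

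**Lemma 1.** *If $f$ is a real or complex circulation, reversing all arcs while keeping their flows and elasticities replaces $J(f)$ by its transpose.*

*Proof.* Subtract from (2) the corresponding expression for the reversed network, with $\lambda$ and $v$ exchanged. The result is $\sum_af_a(\lambda_uv_u-\lambda_{u'}v_{u'})$, which vanishes for a circulation. ∎

### 2.1 The threshold

Write $[x]^\ell=\mathrm{sgn}(x)|x|^\ell$, coordinatewise for vectors. For $\ell>0$ and $x\ne z$ define
$$B_\ell(x,z)=\frac{\ell}{\ell+1}\,\frac{|x|^{\ell+1}-|z|^{\ell+1}}{[x]^\ell-[z]^\ell},\qquad \theta_\ell(x,z)=\frac{B_\ell(x,z)-z}{x-z},\qquad h_\ell=\sup\theta_\ell .$$
Thus $B_\ell$ is the barycenter of the segment from $z$ to $x$ under the density $|t|^{\ell-1}$. Its relative position $\theta_\ell$ depends only on the ratio $z/x$.

**Lemma 2.** *Let $\ell>1$.*

*(a) $h_\ell=h_{1/\ell}=1/(1+A(\ell+1))$, and $\theta_\ell(0,z)=\theta_{1/\ell}(z,0)=1/(\ell+1)$.*

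*(b) $\theta_\ell(x,z)\le\ell/(\ell+1)$ unless $z=-\gamma x$ with $0<\gamma<1$.*

*(c) $h_\ell$ is continuous in $\ell$, and $\ell/(\ell+1)<h_\ell<1$. Each of $\theta_\ell$ and $\theta_{1/\ell}$ equals $h_\ell$ at only finitely many ratios, none of which is $0$ or $\infty$.*

In particular $h=h_k>1-s$, which is the inequality $\rho^*>1/\rho_0$ stated in the Introduction.

For an arc $a:u\to u'$ with $\Delta_av\ne0$ we have
$$b_a(v)-B_\ell(v_u,v_{u'})=(\sigma_a-\theta_\ell(v_u,v_{u'}))\,\Delta_av.$$
The product of $B_\ell(v_u,v_{u'})$ and $\Delta_a[v]^\ell$ is $\frac\ell{\ell+1}\Delta_a|v|^{\ell+1}$, which sums to zero against a circulation. Hence, for a circulation $f$ and a real vector $v$,
$$[v]^\ell\cdot J(f)v=\sum_{a:\,\Delta_av\ne0}f_a\,\bigl(\sigma_a-\theta_\ell(v_u,v_{u'})\bigr)\,\Delta_av\;\Delta_a[v]^\ell.\tag{3}$$

### 2.2 Comparing two equilibria

Assume $\sigma\ge h$, and let $y,y'$ be zeros of a strongly connected network. Take $\ell=k$ for type T and $\ell=1/k$ for type G. Call an arc *special* if it leaves the root (type T) or enters the root (type G). We introduce the variables
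$$X_u=\exp\Bigl(\frac{y'_u-y_u}{\ell+1}\Bigr)-1,\qquad v_u(t)=\frac{X_u}{1+tX_u}\quad(0\le t\le1).$$
They satisfy $v_0=0$ and
$$(\ell+1)\int_0^1v_u\,dt=y'_u-y_u,\qquad \frac{d}{dt}[v_u]^\ell=-\ell|v_u|^{\ell+1}.$$

Let $g_a(t)=\Delta_a[v(t)]^\ell$. If $\Delta_aX=0$, then $g_a$ vanishes. Otherwise $g_a$ and $\Delta_av$ have the sign of $\Delta_aX$ for all $t$, and $g_a'=-(\ell+1)B_\ell(v_u,v_{u'})g_a$. Integration gives
$$f_a(y')g_a(1)=f_a(y)g_a(0)\exp\Bigl((\ell+1)\int_0^1\bigl(\sigma_a-\theta_\ell(v_u,v_{u'})\bigr)\Delta_av\,dt\Bigr).$$
By Lemma 2(a), $\theta_\ell=s\le\sigma_a$ on special arcs and $\theta_\ell\le h\le\sigma_a$ on the others. The integral is therefore zero or has the sign of $g_a(0)$, and so
$$f_a(y')g_a(1)\ge f_a(y)g_a(0).\tag{4}$$

If $a$ is not special and $\Delta_aX\neq0$, then (4) is strict. This follows from Lemma 2(c), because the ratio $v_{u'}/v_u$ is either strictly monotone in $t$ or constantly $0$ or $\infty$.

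Both sides of (4) sum to zero over the arcs, since $f(y)$ and $f(y')$ are circulations. Thus $\Delta_aX=0$ on all arcs that are not special. A shortest path from any node to the root (type T), or from the root to any node (type G), contains no special arc. Hence $X=0$, and we have proved the following theorem.

**Theorem 1.** *If $\rho\ge\rho^*$, every strongly connected economy in $\mathcal T(\rho_0,\rho)$ or $\mathcal G(\rho_0,\rho)$ has exactly one equilibrium, up to scaling.*

### 2.3 Computing an approximate equilibrium

Now assume $\sigma>h$. We compute an $\varepsilon$-equilibrium by following a path of zeros. The flows along it can differ by exponential factors, so the Jacobian may be badly conditioned. We deal with this by showing that the path extends analytically to complex values of its parameter.

Consider a network of type T or G with $N$ nodes and elasticities at most $S$, where $S\ge1$.

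**Lemma 3.** *There is a constant $C\ge1$, depending only on $\rho_0$ and $\rho$, with the following property. Let $\mu=1/(CN^2S)$, and let $f$ be a complex circulation with $|\mathrm{Im}f_a|\le\mu\,\mathrm{Re}f_a$ for all $a$. Suppose that every node $u\ne0$ is joined to the root, in either direction, by an arc with $\mathrm{Re}f_a\ge\delta>0$. Then $J(f)$ is invertible, and the entries of its inverse have modulus at most $C/\delta$.*

A *subsidy* is an arc $0\to u$ of elasticity $1$. Its flow always equals its weight.

**Lemma 4.** *Suppose that every node $u\ne0$ has a designated subsidy. Multiply the weights of a set $H$ of arcs by $e^{-t}$, for $0\le t\le L$. Assume that, for each such $t$ and at each zero, the total flow on $H$ is at most $Q\ge1$ times the smallest designated subsidy. Assume also that the weights and a zero $y(0)$ for $t=0$ can be computed to any precision in polynomial time.*

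*Then a zero for $t=L$ can be approximated in time polynomial in the size of the graph, $S$, $Q$, $L$, $\|y(0)\|_\infty$, $\max_a|\log c_a|$, and the number of bits required.*

To apply Lemma 4, choose units so that all supplies equal $1$, and let $\varepsilon\le1$. Add to the network of the economy a subsidy for every node $u\neq0$. For every good $j$ other than the root, add also a *disposal arc* $j\to0$ of elasticity $1$ and weight $\tau$. Let $\Sigma$ denote the sum of the added subsidies.

*Starting point.* Choose $\Pi\ge1$, with polynomially bounded logarithm, such that $c_{ij}\Pi^{-\sigma_{ij}}\le\varepsilon/4$ for all $i,j$. Give price $\Pi$ to every good other than the root. For every trader other than the root, find by bisection a $\beta_i$ at which she spends between $2n\Pi$ and $3n\Pi$. Put $\tau=3mn$. Before subsidies, the net outflow at every node $u\ne0$ lies in $[\Pi,4mn\Pi]$. Taking these numbers as the subsidies makes our point a zero.

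*First phase.* Decrease $\tau$ to $\varepsilon/2$. Balance at the root bounds the total flow on disposal arcs by $\Sigma+O$, where $O$ is the flow on the original arcs leaving the root. If the root is a good, then $O=1$.

If the root is a trader, then $O=\sum_j\pi_jx_{0j}$. Balance at $j$ gives $x_{0j}\le1+\tau\le4mn$, and $x_{0j}\le\tau/2$ whenever $\pi_j\ge\Pi$. So $O\le4mn^2\Pi+\frac\tau2\sum_j\pi_j$.

In both cases the flow on disposal arcs is at most $2\Sigma+8mn^2\Pi$. Lemma 4 applies with $Q=16mnN$.

*Second phase.* Let $\pi_{\min}$ be the least of $1$ and the numbers $(c_{ij}/2)^{1/\sigma_{ij}}$ with $c_{ij}>0$. Decrease the subsidies proportionally until $\Sigma\le\varepsilon\pi_{\min}/2$. Their ratios do not change, so Lemma 4 applies with the same $Q$.

*The final point.* Let $x_{ij}$ be given by (1) at the final zero. A trader other than the root spends more than her income, so her true demand is at most $x_i$. A good other than the root satisfies $\sum_ix_{ij}\le1+\varepsilon/2$. If the root is a good, its price is $1$ and its inflow is $1+\Sigma$, so it satisfies the same bound.

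If the root is a trader, her income exceeds her spending by at most $\Sigma$. All her purchases increase together with $\beta_0$, so her true demand for a good $j$ that she wants is at most $x_{0j}+\Sigma/\pi_j$. Since $x_{0j}\le2$, we have $\pi_j\ge\pi_{\min}$, and so $\Sigma/\pi_j\le\varepsilon/2$.

The final prices are therefore an $\varepsilon$-equilibrium. Differentiating the budget equation shows that log demands are $O(S/s)$-Lipschitz in log prices. We can thus run the method with $\varepsilon/2$ and round its output.

**Theorem 2.** *Fix $\rho_0$ and $\rho>\rho^*$. For economies in $\mathcal T(\rho_0,\rho)$ or $\mathcal G(\rho_0,\rho)$ with rational data, an $\varepsilon$-equilibrium can be computed in time polynomial in the input length, the largest elasticity, and $\log(1/\varepsilon)$.*

## 3 Exchange Economies Below the Threshold

We now assume $\rho<\rho^*$, that is, $\frac12\le\sigma<h$.

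### 3.1 Critical networks

Call a network of type T or G *critical* if it has the following properties.

1. Its elasticities belong to $\{s,\sigma,1\}$, and its weights $c$ form a circulation.
2. Every node $u\ne0$ has arcs $0\to u$ and $u\to0$ of elasticity $1$.
3. The matrix $J=J(c)$ is singular, and all its proper principal minors are positive.
4. A null vector $v$ of $J$ has entries of both signs.

**Lemma 5.** *Critical networks of both types exist. In a critical network:*

*(a) the kernel of $J$ is spanned by $v$, and $J$ has a left null vector $v^*$ with $v_uv_u^*>0$ for all $u\neq0$;*

*(b) if $x_u(Jx)_u\le0$ for all $u\neq0$, then $x$ is a multiple of $v$.*

### 3.2 Multiple disconnected equilibria

We turn a network into an economy with one good for each node. Let $M$ be large, and write $y=\log\pi$ with $\pi_0=1$.

An arc $a:u\to u'$ of elasticity $1$ becomes a trader who owns $c_a$ units of $u$ and wants only $u'$. She spends $f_a(y)$. Her exponent is immaterial, and we set it to $\rho$.

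Any other arc $a:u\to u'$ becomes a trader who owns $M$ units of $u$. She wants $u$ and $u'$, with coefficients $M$ and $c_a$ in (1), and has elasticity $\sigma_a$ for both. We make two adjustments for the arcs of elasticity $s$.

- In type T, these arcs share a single trader. She owns $M$ units of the root good, and wants that good and all their heads.
- In type G, the trader of such an arc has elasticity $\sigma$ for the good she owns.

Consider a trader who owns $M$ units of $u$ and has elasticity $\tilde\sigma$ for it. With $\omega=\beta/\pi_u$, she spends $\omega^{\sigma_a}f_a(y)$ on the head of each of her arcs $a$. Her budget equation is
$$\omega^{\tilde\sigma}+\frac1{M\pi_u}\sum_a\omega^{\sigma_a}f_a(y)=1.\tag{5}$$
Thus $\omega\le1$, and $\omega$ is a smooth function of $(y,1/M)$ that equals $1$ at $1/M=0$. The value of the excess supply of good $u$ is the net outflow $F^M_u(y)$ of these modified flows. It converges to $F_u(y)$, with its derivatives, uniformly on compact sets.

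**Theorem 3.** *Let $\rho<\rho^*$. For every $N$, each of $\mathcal T(\rho_0,\rho)$ and $\mathcal G(\rho_0,\rho)$ contains a strongly connected economy with $O(N)$ traders and goods whose normalized equilibria form at least $2^N$ components. It uses only the exponents $\rho_0$ and $\rho$, and in the class $\mathcal T$ it is a CES economy.*

*Proof.* Take a critical network and lower the weights of the arcs in property 2 by a small $\eta>0$. The vector $y=0$ is still a zero. Its Jacobian is $J-\eta I$, which has negative determinant by property 3.

For large $M$, the implicit function theorem gives a nearby zero of $F^M$ with negative Jacobian determinant. This is an isolated equilibrium of index $-1$. The indices of a regular economy sum to $+1$, so there is another equilibrium.

Now take $N$ copies of this economy. In the class $\mathcal G$, identify their exceptional goods. In the class $\mathcal T$, identify their exceptional traders, adding their endowments and their utility functions. The merged trader is again CES. In either case the networks of the copies meet only at the root, so the set of zeros is the product of their sets of zeros. ∎

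The same argument applies to two opposite arcs of weight $1$ and elasticities $\sigma_1,\sigma_2<\frac12$, for which $J=\sigma_1+\sigma_2-1<0$. It gives multiple equilibria with two traders and two goods, whatever elasticities the traders have for the goods they own. This is the obstruction mentioned in the Introduction. It is a failure of the classical Marshall–Lerner condition of trade theory.

### 3.3 Hardness

A critical network reacts strongly to small disturbances, and one exceptional trader can serve any number of copies of it. We use these copies as the gates of a circuit.

**Theorem 4.** *Fix rational $\rho_0$ and $\rho<\rho^*$. In each of $\mathcal T(\rho_0,\rho)$ and $\mathcal G(\rho_0,\rho)$, it is PPAD-hard to find an $\varepsilon$-equilibrium of a strongly connected economy, for inverse polynomial $\varepsilon$. The instances in $\mathcal T$ are CES economies. If $\rho=-1$, the instances use only the exponents $\rho_0$ and $-1$. Otherwise they use $\rho_0$, $\rho$, and one fixed exponent in $(0,1)$.*

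For CES economies the problem belongs to PPAD [5], so we obtain the following.

**Corollary 1.** *For every fixed rational $\rho_0<-1$, finding an $\varepsilon$-equilibrium with inverse polynomial $\varepsilon$ is PPAD-complete for strongly connected CES economies in which one trader has exponent $\rho_0$ and all others have exponent $-1$.*

## 4 Conclusions

A market can absorb one trader, or one good, with any exponent $\rho_0<-1$, provided that the remaining exponents exceed $-A(1-\rho_0)$. Below this value it can have many equilibria and be PPAD-hard to solve.

We leave three questions open. At $\rho=\rho^*$ we have proved uniqueness but given no algorithm. For $-1<\rho<\rho^*$, our hardness proof uses a third exponent, which may be unnecessary. Finally, we do not know whether the economies of Theorem 2 admit an explicit convex formulation like those of [7].

## Appendix

### Proof of Lemma 2

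Let $p=\ell+1$, so that $D(z,x)=|z|^p+\ell|x|^p-p[x]^\ell z$. Direct substitution gives
$$\theta_\ell(x,z)=\frac{D(z,x)}{D(x,z)+D(z,x)},\qquad\theta_{1/\ell}([x]^\ell,[z]^\ell)=\theta_\ell(z,x).$$
These identities imply (a).

In (b), the case $x=0$ follows from (a), so let $x=1$. We must show that $D(z,1)\le\ell D(1,z)$. For $z\ge0$ this simplifies to $\ell z^\ell\le(\ell-1)z^{\ell+1}+z$, which is the weighted AM–GM inequality. For $z=-\gamma$ with $\gamma\ge1$ it reads $\gamma^p+\ell+p\gamma\le\ell^2\gamma^p+\ell+\ell p\gamma^\ell$, which holds term by term.

For (c), consider
$$\theta_\ell(1,-\gamma)=\frac1{1+\gamma}\Bigl(\gamma+\frac\ell{\ell+1}\cdot\frac{1-\gamma^{\ell+1}}{1+\gamma^\ell}\Bigr),\qquad0\le\gamma\le1.$$
This function is jointly continuous in $\ell$ and $\gamma$, and is smaller than $1$. At $\gamma=0$ it equals $\ell/(\ell+1)$ and has positive derivative, so by (b) its maximum is $h_\ell>\ell/(\ell+1)$. It is analytic and nonconstant for $\gamma>0$, so it has finitely many maximizers. The second identity above transfers this to $\theta_{1/\ell}$. ∎

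### Proof of Lemma 3

By Lemma 1 we may assume type T. By Lemma 2(c), we can fix $\ell>k$ with $h_\ell<\sigma$. Put $\kappa=\min\{s-1/(\ell+1),\,\sigma-h_\ell\}>0$.

Write $f=g+\mathrm ig'$, where $g\ge0$ and $g'$ are real circulations. For real $v$, (3) gives
$$[v]^\ell\cdot J(g)v\ge\kappa\sum_ag_a\,\Delta_av\,\Delta_a[v]^\ell.\tag{6}$$

Now let $v$ be complex and put $\lambda_u=|v_u|^{\ell-1}\bar v_u$. The dot product remains bilinear. For complex $x,z$, the average over $\vartheta$ of $[\mathrm{Re}(e^{\mathrm i\vartheta}x)]^\ell\,\mathrm{Re}(e^{\mathrm i\vartheta}z)$ is a fixed positive multiple of $\mathrm{Re}(|x|^{\ell-1}\bar xz)$. To see this, rotate $x$ onto the positive axis. Applying (6) to $\mathrm{Re}(e^{\mathrm i\vartheta}v)$ and averaging, we get
$$\mathrm{Re}\,\bigl(\lambda\cdot J(g)v\bigr)\ge\kappa\sum_ag_a\mathrm{Re}(\Delta_a\lambda\,\Delta_av)\ge\frac\kappa2\sum_ag_aE_a,\tag{7}$$
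where $E_a=(|v_u|^{\ell-1}+|v_{u'}|^{\ell-1})|\Delta_av|^2$. The last step uses
$$2\,\mathrm{Re}(\Delta_a\lambda\,\Delta_av)=E_a+\Delta_a|v|^{\ell-1}\,\Delta_a|v|^2\ge E_a.$$

Next consider a simple directed cycle $Z$, with unit flow $1_Z$. Let $u^*$ be a node of $Z$ at which $|v_u|$ takes its largest value $R$, and let $d=\max_{u\in Z}|v_u-v_{u^*}|\le2R$. The $\Delta_a\lambda$ sum to zero around $Z$, so
$$|\lambda\cdot J(1_Z)v|=\Bigl|\sum_{a\in Z}\Delta_a\lambda\,(b_a(v)-v_{u^*})\Bigr|\le N\cdot2\ell R^{\ell-1}d\cdot2Sd.$$
Follow $Z$ from $u^*$ to the first node whose value is at distance at least $d/4$ from $v_{u^*}$. The values at the tails of the arcs traversed have modulus at least $R/2$. By the Cauchy–Schwarz inequality,
$$\sum_{a\in Z}E_a\ge(R/2)^{\ell-1}d^2/(16N).$$
Hence $|\lambda\cdot J(1_Z)v|\le C_1N^2S\sum_{a\in Z}E_a$, with $C_1$ depending only on $\ell$.

The circulations $g'+\mu g$ and $\mu g$ are nonnegative, and are at most $2\mu g$ and $\mu g$ respectively. Decomposing them into cycles gives
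$$|\lambda\cdot J(g')v|\le3\mu C_1N^2S\sum_ag_aE_a.$$
For $C$ large enough, this and (7) yield
$$\|v\|_\infty^\ell\,\|J(f)v\|_1\ge|\lambda\cdot J(f)v|\ge\frac\kappa4\sum_ag_aE_a\ge\frac{\kappa\delta}4\|v\|_\infty^{\ell+1}.$$
The last inequality uses the arc joining the root to a node where $|v_u|$ is largest. Thus $\|v\|_\infty\le4\|J(f)v\|_1/(\kappa\delta)$, which proves the lemma. ∎

### Proof of Lemma 4

Along a path of zeros, $J(f)\dot y$ equals the vector of net outflows on the arcs of $H$. The $1$-norm of this vector is at most $2\sum_{a\in H}|f_a|$.

Let $y(t_0)$ be a real zero with $t_0\in[0,L]$, with flows $f^0$ and smallest designated subsidy $\delta$. Consider the complex polydisc
$$|t-t_0|\le\mu/8,\qquad\|y-y(t_0)\|_\infty\le\mu/(16S).$$
On it, $|\log(f_a/f^0_a)|\le\mu/4$ for every arc. At each complex zero in the polydisc, Lemma 3 therefore applies with $\delta/2$, and $|f_a|\le2f_a^0$. So $J(f)$ is invertible there, and $\|\dot y\|_\infty\le8CQ$.

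Put $R=\mu/(256CQS)$. By the implicit function theorem and this bound on the speed, the zero continues analytically along every radius of the disc $|t-t_0|<R$ without leaving the polydisc. Thus $y(t)$ is holomorphic on the disc, real for real $t$, and within distance $1$ of $y(t_0)$. Repeating the argument, the real path exists on all of $[0,L]$ and satisfies $\|y(t)\|_\infty\le\|y(0)\|_\infty+8CQL$.

Consequently, for a polynomially bounded $P$, the norm of $J^{-1}$ on the path is at most $2^P$. The same bound holds for the flows, and for the first two derivatives of $F$, within distance $1$ of the path. Newton's method therefore converges quadratically to $y(t)$ from any point within distance $2^{-d}$, for some $d=O(P)$.

By Cauchy's estimate, the $j$-th Taylor coefficient of $y$ at $t_0$ has norm at most $R^{-j}$ for $j\ge1$. The Taylor polynomial of degree $d+1$ thus has error at most $2^{-d-1}$ for $|t-t_0|\le R/2$.

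To compute this polynomial, expand $F=0$ in powers of $t-t_0$. The $j$-th coefficient solves a linear system with matrix $J(f^0)$. Its right-hand side is a polynomial of degree at most $j$ in the earlier coefficients, and can be evaluated by truncated power series arithmetic. All numbers involved have magnitude at most $2^{\mathrm{poly}}$, so each of the $d+1$ stages loses only polynomially many bits of accuracy. Newton's method supplies $y(t_0)$ with enough bits to cover this loss.

Alternating Taylor steps with Newton corrections, we reach $t=L$ in $\lceil2L/R\rceil$ steps. ∎

### Proof of Lemma 5

For a diagonal matrix $W$ we will use the expansion
$$\det(J+W)=\sum_U\det J_{UU}\prod_{u\notin U}W_{uu},\tag{8}$$
where the empty minor equals $1$.

*Properties of critical networks.* By property 3, the kernel of $J$ has dimension one. The adjugate of $J$ has the form $v(v^*)^{\mathsf T}$, and its diagonal is positive. This proves (a).

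In (b), let $x\neq0$ have support $U$. Then $(J_{UU}+W)x_U=0$ for some nonnegative diagonal $W$. All terms in the expansion of $\det(J_{UU}+W)$ are nonnegative, so all vanish. By property 3, $U$ is the full index set and $W=0$. Hence $Jx=0$.

By (a) and Lemma 1, reversing a critical network of type T gives one of type G. It remains to construct one of type T.

*A matrix that reverses the signs of a vector.* Choose $\sigma'$ with $\max\{\sigma,1-s\}<\sigma'<h$. By Lemma 2 there is a $\gamma\in(0,1)$ with $\theta_k(1,-\gamma)>\sigma'$. Put $\nu=\sigma'-(1-\sigma')\gamma>0$. The last inequality says that
$$\nu(1+\gamma^k)<(1-s)(1-\gamma^{k+1}).$$
Therefore $\nu<1-s$ and
$$1<\Lambda:=\frac{1-s+\nu/\gamma}{1-s-\nu}<\gamma^{-(k+1)}.$$
For an integer $d$, let $q=\gamma^{1/d}$ and $\Gamma=1+(k+1)(1/q-1)$. As $d\to\infty$ we have $\Gamma^d\to\gamma^{-(k+1)}$. Fix $d$ with $\Gamma^d>\Lambda$.

For a large integer $L$, take as nodes the real numbers $0$ and $\pm q^j$ with $0\le j\le dL$, and let $v_u=u$. For each $u\ne0$ allow the following arcs, whenever their heads exist:

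- $0\to u$, of elasticity $s$;
- $u\to0$ and $u\to qu$, of elasticity $1$;
- $u\to-\gamma u$, of elasticity $\sigma'$.

We claim that some circulation $f\ge0$ satisfies $v_u(J(f)v)_u<0$ for all $u\ne0$.

Suppose not. By separation there is a $\lambda\ne0$, with $u\lambda_u\ge0$ for all $u$, such that $\lambda\cdot J(f)v\ge0$ for every circulation $f\ge0$. By (2), the arc lengths $\Delta_a\lambda\,b_a(v)$ admit no negative cycle. So there is a potential $\varphi$, with $\varphi_0=0$, such that $\Delta_a\lambda\,b_a(v)\ge\Delta_a\varphi$ on every arc. Averaging with the reflected solution $(-\lambda_{-u},\varphi_{-u})$, we may assume that $\lambda$ is odd and still nonzero, and that $\varphi$ is even.

For $u=q^j$ put $P_j=u\lambda_u\ge0$ and $\Phi_j=P_j-\varphi_u$. The arc inequalities become
$$0\le\Phi_j\le sP_j,\tag{9}$$
$$\Phi_j\ge\Phi_{j+1}+(1/q-1)P_{j+1},\tag{10}$$
$$\Psi_j:=(1-\nu)P_j-\Phi_j\le(1+\nu/\gamma)P_{j+d}-\Phi_{j+d}.\tag{11}$$
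By (9) and (10), $\Phi_j\ge\Gamma\Phi_{j+1}$. The right-hand side of (11) equals $\Lambda\Psi_{j+d}-(\Lambda-1)(sP_{j+d}-\Phi_{j+d})$, so $\Psi_j\le\Lambda\Psi_{j+d}$. Combining these facts,
$$(1-s-\nu)P_0\le\Psi_0\le\Lambda^LP_{dL}\le\frac{\Lambda^L\,\Phi_{dL-1}}{1/q-1}\le\frac{\Gamma\,(\Lambda/\Gamma^d)^L}{1/q-1}\,sP_0.$$
For large $L$ this forces $P_0=0$. Then (9) and (10) force all $P_j$ to vanish, contradicting $\lambda\ne0$. The claim follows.

*Making the network critical.* Use this circulation as the weights, dropping arcs of weight zero. We have $(J+W)v=0$ for a positive diagonal $W$, so by (8) the matrix $J$ has a negative principal minor. Let $t>0$ be the largest number at which some principal minor of $J+tI$ vanishes. All principal minors of $J+tI$ are nonnegative. Let $U$ be a minimal set whose minor vanishes.

Add arcs $0\to u$ and $u\to0$ of weight $t$ and elasticity $1$ for all $u\neq0$. Then merge the nodes outside $U$ into the root and delete loops. The weights still form a circulation. The Jacobian is now $(J+tI)_{UU}$, so properties 2 and 3 hold.

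Suppose that a nonzero null vector had no two entries of opposite signs, and apply (3) to it with $\ell=k$. By Lemma 2, $\theta_k=s$ on arcs leaving the root, and $\theta_k\le1-s<\sigma'$ on the others. So all terms are nonnegative, and some arc $u\to0$ gives a positive term. This contradiction proves property 4.

Finally, split each arc of elasticity $\sigma'$ into parallel arcs of elasticities $\sigma$ and $1$, preserving the total weight and the weighted mean elasticity. This leaves the Jacobian unchanged and gives property 1. ∎

### Proof of Theorem 4

We reduce from Pure-Circuit. An instance has $N$ variables, to be assigned values in $\{0,1,\bot\}$, and gates of three kinds.

- NOT must negate an input that lies in $\{0,1\}$.
- NOR must output $1$ if both inputs are $0$, and must output $0$ if some input is $1$.
- PURIFY has two outputs, at least one of which must lie in $\{0,1\}$. Both must copy an input that lies in $\{0,1\}$.

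Finding a satisfying assignment is PPAD-hard, even when every variable is the output of exactly one gate and an input of exactly one gate [8, Corollary 2.3].

We represent a variable $z$ by a real number $\xi_z$. It is read as $1$ if $\xi_z\ge0.9$, as $0$ if $\xi_z\le-0.9$, and as $\bot$ otherwise. Give $z$ an affine function $L_z$ of the inputs of its gate: $-\xi_{z'}$ for NOT, $-1-\xi_{z'}-\xi_{z''}$ for NOR, and $\xi_{z'}+\frac12$ and $\xi_{z'}-\frac12$ for the two outputs of PURIFY. All gates are satisfied provided that, for every $z$,
$$|\xi_z|\le1.1,\qquad L_z(\xi)\ge0.3\Rightarrow\xi_z\ge0.9,\qquad L_z(\xi)\le-0.3\Rightarrow\xi_z\le-0.9.\tag{12}$$

*The network.* Fix a critical network of the required type, with $\|v\|_\infty=1$, and nodes $u^+,u^-$ with $v_{u^+}>0>v_{u^-}$. Let $\eta$ be a small constant, and put $\delta=\eta^2$ and $\zeta=\eta^4$. The estimates $O(\cdot)$ and $o(1)$ below refer to $\eta\to0$ and are uniform over instances.

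Take one copy of the network for each variable, all sharing the root. Modify the arcs of property 2 as follows.

- For each term $\pm\xi_{z'}$ of $L_z$, redirect weight $\eta/|v_{u^\pm}|$ of the arc $(z',u^\pm)\to0$ to the head $(z,u^+)$. Subtract the same amount from the weight of $0\to(z,u^+)$.
- Add $\eta\delta L_z(0)$ to the weight of $0\to(z,u^+)$.

The flow on an arc of elasticity $1$ does not depend on its head, so redirection does not affect the balance at its tail. Write $y=\delta x^z$ on copy $z$, and let $F^z$ be the corresponding block of $F$. If $\|y\|_\infty\le\delta$, then
$$F^z(y)/\delta=Jx^z-\eta\tilde L_z\,e_{u^+}+O(\delta).\tag{13}$$
Here $e_{u^+}$ is a unit vector, and $\tilde L_z$ is $L_z$ with each $\pm\xi_{z'}$ replaced by $x^{z'}_{u^\pm}/|v_{u^\pm}|$.

*Valves.* For each node $u\ne0$ we add a *valve* from $u$ to $0$ and another from $0$ to $u$. A valve from $u$ to $u'$ is built in one of two ways.

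- If $\rho>-1$, it is an arc of integer elasticity $K$ and weight $c$, where $e^{(K-1)\zeta}\ge4/\zeta^2$ and $ce^{(K-1)\delta}=3/\zeta$.
- If $\rho=-1$, it is a path $u\to g\to u'$ through a new node $g$. Both arcs have elasticity $\frac12$, and their weights are $1$ and $e^{\delta/2-\zeta/4}$.

Turn the whole network into an economy as in Section 3.2, with a polynomially bounded $M\ge N/\zeta^3$. The economy is strongly connected and has the exponents stated in the theorem. Its weights come from a finite set of constants. Perturbing them by factors $1+O(\zeta^2)$, and taking $M$ to be a suitable perfect power, makes all data rational without affecting the estimates.

Consider an $\varepsilon$-equilibrium with $\varepsilon\le1$ and $\pi_0=1$. All demands are polynomially bounded. The trader of an arc $u\to u'$ of elasticity $1$ demands $c_a\pi_u/\pi_{u'}$ units of $u'$. By (5), the trader of a valve arc of elasticity $\frac12$ demands at least $\frac12\min\{c_a\sqrt{\pi_u/\pi_{u'}},\,M\pi_u/\pi_{u'}\}$ units. Every good is joined to the root, in each direction, by a path of at most two such arcs. Hence all prices are within a polynomial factor of $1$. By Walras' law, the value of each excess demand is at most $\varepsilon\cdot\mathrm{poly}(N)$ in absolute value. We choose an inverse polynomial $\varepsilon$ that makes this at most $\zeta$.

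For a valve from $u$ to $u'$, let $V$ be the net value of $u$ that it sells and $V'$ the value of $u'$ that it buys. Put $\Delta=y_u-y_{u'}$. We claim that $|V-V'|\le\zeta$ and
$$\Delta\le\delta-\zeta\ \Rightarrow\ V\le\zeta\pi_u,\qquad\Delta\ge\delta\ \Rightarrow\ V\ge\pi_u/\zeta.\tag{14}$$
For the first kind of valve, (5) gives $V=V'=\pi_u/(c^{-1}e^{-(K-1)\Delta}+M^{-1})$, and the claim follows.

For the second kind, put $t=\sqrt{\pi_g/\pi_u}$. Then (5) gives
$$V=\frac{\pi_ut}{1+t/M},\qquad\frac V{V'}=\frac{e^{(\Delta-\delta)/2+\zeta/4}+1/(Mt)}{1+t/M}.$$
The difference $V-V'$ is the value of the excess demand for $g$, and $V$ is at least inverse polynomial. Decreasing $\varepsilon$ by a polynomial factor, we may assume $|V/V'-1|\le\zeta/100$. If $\Delta\ge\delta$, this forces $t=\Omega(\zeta M)$. If $\Delta\le\delta-\zeta$, it forces $t=O(1/(\zeta M))$. Since $M\ge\zeta^{-3}$, we obtain (14).

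*Prices stay in a small box.* From now on, "node" excludes the auxiliary nodes $g$. Outside the valves, every node $u\ne0$ meets $O(1)$ arcs, with weights $O(1)$ and elasticities at most $1$.

Suppose that a node $u$ of largest price has $y_u\ge\delta$. By (14) its outflow is at least $\pi_u/\zeta$, while its inflow is $O(\pi_u)$ because $\omega\le1$. This is impossible for small $\eta$, so $y_u<\delta$ for all nodes. Similarly, a node with $y_u\le-\delta$ would have inflow at least $1/\zeta-\zeta$ and outflow $O(1)$. Thus $\|x^z\|_\infty\le1$ for every $z$.

*The gates are satisfied.* In this box, (5) gives $\omega=1-O(N/M)$ for all traders outside the valves. By (13), (14), and approximate market clearing,
$$Jx^z-\eta\tilde L_z\,e_{u^+}=r+O(\eta^2),\tag{15}$$
where the vector $r$ records the valve flows. It satisfies $r_u>0$ only if $x^z_u<-1+\delta$, and $r_u<0$ only if $x^z_u>1-\delta$.

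In particular, $x_u^z(Jx^z)_u\le O(\eta)$ for all $u$. By Lemma 5(b) and compactness of the unit cube, $x^z=\xi_zv+o(1)$, where we take $\xi_z$ to be a rational number within $\eta$ of $x^z_{u^+}/v_{u^+}$. Hence $|\xi_z|\le1+o(1)$ and $\tilde L_z=L_z(\xi)+o(1)$. Multiplying (15) by the left null vector gives
$$v^*\cdot r=-\eta\,v^*_{u^+}\bigl(L_z(\xi)+o(1)\bigr).$$

Suppose that $L_z(\xi)\ge0.3$. Then $v^*_ur_u<0$ for some $u$, and so $v_ur_u<0$ by Lemma 5(a). Therefore $x^z_u$ has the sign of $v_u$, and $|x_u^z|>1-\delta$. Since $|v_u|\le1$, it follows that $\xi_z\ge1-o(1)$. The case $L_z(\xi)\le-0.3$ is symmetric.

Thus (12) holds for a sufficiently small constant $\eta$, and every $\varepsilon$-equilibrium yields a solution of the Pure-Circuit instance in polynomial time. ∎
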